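# The Price of Limited Preemption in Real-Time Stochastic Processing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the real-time stochastic processing networks of Hou and Singh, a job holds several resources exclusively while it is processed, has an exponential processing time, and expires at the end of its frame. Their optimal policy for one resource never interrupts a job, but their optimal policy for two resources does. We ask how much timely-throughput depends on these interruptions. The *price* of allowing only $b$ preemptions per job is the factor by which feasible requirements must be scaled down to remain feasible.

For systems with $m$ resources and any number of tasks, we show that the worst-case price is $M^{1/2\pm o(1)}$ as $M=m/\log(b+2)\to\infty$. Thus forbidding preemption can cost a factor of nearly $\sqrt m$, and polynomially many preemptions per job do not change the exponent. For systems with $\nu$ tasks and any number of resources, the worst-case price is $\Theta(\log^2\nu)$ for $b=0$ and $\Theta(1+\log\nu/\log(b\log\nu))$ for $b\ge1$. The lower bounds hold against all adaptive randomized policies.

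## I. Introduction

Stochastic processing networks (SPNs) [1] describe systems in which a job may need several resources at once. Hou and Singh [2] added hard deadlines and timely-throughput requirements to this setting, following the wireless model of [3]. They showed that the Largest Debt First policy is feasibility-optimal for one resource, and that the Largest Total Debt First policy is feasibility-optimal for a class of two-resource systems.

The first policy fixes an order at the start of each frame and never interrupts a job. The second does interrupt jobs. Suppose that tasks 1 and 2 use one resource each, task 3 uses both, and the debts satisfy $\max\{d_1,d_2\}<d_3<d_1+d_2$. The policy starts jobs 1 and 2, and when one of them finishes it suspends the other. Preemption therefore enters the theory together with concurrency. Since many operations cannot be suspended freely, it is natural to ask how this dependence grows with the number of resources.

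The value of preemption has been studied in other models. The closest work we know is by Alon, Azar and Berlin [4]. For $\nu$ deterministic jobs with individual time windows, each using one machine, they show that a limit of $b\ge1$ preemptions per job costs a factor $\Theta(\log_{b+1}\nu)$ in value. For makespan on unrelated machines, forbidding preemption costs a factor of 4 [5]. Preemptive schedules for jobs that need several dedicated processors are related to fractional coloring in [6]. In multi-resource queues without deadlines, non-preemptive policies can be throughput-optimal [7], although priority rules can lose capacity [8]. None of these results bounds the loss in a real-time SPN, where all jobs of a frame have the same window and the loss comes from concurrency.

In this paper, we determine the exponent of this loss. With $m$ resources and $b$ preemptions per job, put $M=m/\log(b+2)$. For $M\ge2$, the worst-case price lies between
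$$\sqrt M\,2^{-O(\sqrt{\log M})}\qquad\text{and}\qquad O(\sqrt{M\log M}).$$
It stays bounded exactly when $b$ is at least exponential in $m$. If each job needs at most $k$ resources, the worst-case price of forbidding preemption is $k^{1-o(1)}$.

The systems behind these lower bounds have very many tasks, with widely different mean processing times. Many tasks are necessary. With $\nu$ tasks, the worst-case price is $\Theta(\log^2\nu)$ without preemption, and one preemption per job lowers it to $\Theta(\log\nu/\log\log\nu)$. We find its order for every $b$.

Section II defines the model and the price. Section III gives the policies used for the upper bounds. Section IV reduces lower bounds to a deterministic problem about intervals. Sections V and VI determine the price in terms of resources and tasks, respectively. Section VII concludes.

## II. System Model

We use the model of [2], with frames of length 1. There are finite sets $N$ of tasks and $L$ of resources. Jobs of task $n$ need a nonempty set $L(n)\subseteq L$. Two distinct tasks *conflict* if their resource sets intersect. A set of tasks without conflicts is *compatible*, and the jobs processed at any moment must form a compatible set.

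At the start of each frame, the tasks in some set $S$ generate one job each. These sets are governed by an irreducible finite Markov chain, and $r(S)$ is the long-run frequency of $S$. The processing time $t_n$ of a job of task $n$ is exponential with mean $\mu_n$, independently of the arrivals and of all other processing times. Unfinished jobs expire at the end of the frame.

A policy may randomize, idle, and use the clock and the whole history. It learns about $t_n$ only by seeing whether the job has completed. In a given frame, $\gamma_n$ denotes the time for which job $n$ is processed, and $e_n$ is the indicator that it completes. The *timely-throughput* of task $n$ is the lower limit of the average of $e_n$ over the first $F$ frames, as $F\to\infty$.

**Definition 1.** A policy *fulfills* $q=(q_n)$ if, almost surely, each task $n$ has timely-throughput at least $q_n$. The vector $q$ is *feasible* if some policy fulfills it.

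**Definition 2.** A job is *preempted* when its processing stops before it completes and before the frame ends, whether or not it is resumed. A policy is *$b$-limited* if it preempts each job at most $b$ times, so that each job is processed in at most $b+1$ intervals. A 0-limited policy is *non-preemptive*.

**Definition 3.** The *$b$-price* of a system is the infimum of all $\rho\ge1$ such that, for every feasible $q$, some $b$-limited policy fulfills $q/\rho$. Its supremum over systems with at most $m$ resources is $\rho_b^{\rm res}(m)$. Its supremum over systems with at most $\nu$ tasks is $\rho_b^{\rm task}(\nu)$.

We write $\log$ for the logarithm to base 2. All implied constants are absolute.

## III. Scheduling Policies with Limited Preemption

In this section, we reduce the design of policies to a single frame and give three scheduling rules. We begin with the relation between work and completions. The equality below is the one-frame form of Lemma 1 of [2].

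**Lemma 1.** Under any policy and in any frame,
$$\mu_nE[e_n]=E[\gamma_n]\le 2E[\min\{\gamma_n,\mu_n\}].$$

*Proof.* Fix all randomness except $t_n$. Let $a$ be the time the job would receive if it never completed. Almost surely, $\gamma_n=\min\{t_n,a\}$ and $e_n=1\{t_n\le a\}$. Hence both $\gamma_n$ and $\mu_ne_n$ have conditional mean $\mu_n(1-e^{-a/\mu_n})$. The conditional mean of $\min\{\gamma_n,\mu_n\}$ is the same if $a\le\mu_n$, and is $\mu_n(1-1/e)>\mu_n/2$ otherwise. ∎

Let $\tau_n=E[\min\{t_n,1\}]=\mu_n(1-e^{-1/\mu_n})$. By concavity,
$$P(t_n\le y)\ge y\,\tau_n/\mu_n\qquad(0\le y\le1).\tag{1}$$

**Definition 4.** A vector $w$ is *admissible* if $w_n\le\tau_n$ for all $n$, and there is a random compatible set $I$ with $P(n\in I)=w_n$ for all $n$. A rule for one frame *$\rho$-serves* $w$ if, given a job of each task with $w_n>0$, it completes job $n$ with probability at least $w_n/(\rho\mu_n)$.

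Restricting an admissible vector to a class of tasks, by setting its other entries to zero, leaves it admissible.

**Lemma 2.** (a) If every admissible vector is $\rho$-served by a $b$-limited rule, where $\rho\ge1$, then the $b$-price is at most $\rho$.

(b) Suppose the tasks are partitioned into classes, and the restriction of $w$ to class $i$ is $\rho_i$-served by a $b$-limited rule. Then $w$ is $(\sum_i\rho_i)$-served by a $b$-limited rule.

*Proof.* (a) Take a policy that fulfills $q$. Let $S_f$ be the arrival set of frame $f$. For $r(S)>0$ and large $F$, put
$$w_n^{S,F}=\frac{\sum_{f\le F}E[\gamma_n(f)1\{S_f=S\}]}{\sum_{f\le F}P(S_f=S)}.$$
This vector vanishes outside $S$. It satisfies $w_n^{S,F}\le\tau_n$, because $\gamma_n\le\min\{t_n,1\}$. To obtain $I$, choose $f\le F$ with probability proportional to $P(S_f=S)$, condition on $S_f=S$, and take the set being processed at a uniform time in that frame. So $w^{S,F}$ is admissible.

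The admissible vectors form a compact set. Along a subsequence, $w^{S,F}$ therefore converges to an admissible $w^S$ for every such $S$. Fatou's lemma and Lemma 1 give $\mu_nq_n\le\sum_Sr(S)w_n^S$.

In each frame with arrival set $S$, now use the rule for $w^S$ with fresh randomness. By the ergodic theorem and the strong law of large numbers, this fulfills $q/\rho$.

(b) Use the rule for class $i$ with probability $\rho_i/\sum_j\rho_j$. ∎

In the next three lemmas, $w$ is admissible and tasks with $w_n=0$ are ignored. The first rule thins the jobs at random, as is usual in rounding sparse packing programs [9].

**Lemma 3.** Let $\Delta\ge1$. Suppose that, for each $n$, the sum of $w_j$ over the tasks $j$ that conflict with $n$ is at most $\Delta$. Then a non-preemptive rule $4\Delta$-serves $w$.

*Proof.* Keep each job $j$ independently with probability $w_j/(2\Delta\tau_j)$. Start a kept job as soon as all its resources are free, breaking ties by index.

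Let $W$ be the sum of $\min\{t_j,1\}$ over the kept jobs that conflict with $n$. Then $E[W]\le1/2$, and $W$ is independent of $t_n$ and of whether $n$ is kept. A kept job waits only while a conflicting job runs. So job $n$ completes if it is kept and $t_n\le1-W$. By (1), this has probability at least
$$\frac{w_n}{2\Delta\tau_n}\,E[(1-W)^+]\,\frac{\tau_n}{\mu_n}\ge\frac{w_n}{4\Delta\mu_n}.\qquad∎$$

The second rule processes jobs with similar means in batches. Let $H_\nu=1+1/2+\dots+1/\nu$.

**Lemma 4.** Suppose there are at most $\nu$ tasks, all with means in $(\mu/2,\mu]$ for some $\mu\le1$. Then a non-preemptive rule $22H_\nu$-serves $w$.

*Proof.* Draw $g=1+\lfloor1/(2\mu H_\nu)\rfloor$ independent copies $I_1,\dots,I_g$ of $I$. Round $i$ starts all jobs of $I_i$ that have not yet been started, and lasts until they all finish. For the analysis, let the rounds continue past the deadline.

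Since $(g-1)w_n\le(g-1)\mu\le1/2$, job $n$ belongs to some $I_i$ with probability at least $gw_n-\binom g2w_n^2\ge\frac34gw_n$. Condition on the sets. The start time of job $n$ is independent of $t_n$. Its mean is at most $(g-1)\mu H_\nu\le1/2$, because the maximum of $\nu$ independent exponentials of mean $\mu$ has mean $\mu H_\nu$.

By (1), job $n$ completes on time with probability at least $\frac38g\tau_nw_n/\mu_n$. Finally, $g\ge1/(2\mu H_\nu)$, $\tau_n\ge\mu/4$, and $3/64>1/22$. ∎

The third rule uses preemption. Call the set $L(n)$ the *type* of task $n$.

**Lemma 5.** Let $b,c\ge1$ be integers, and suppose that there are at most $(b(c+1))^c$ types. Then a $b$-limited rule $4(c+1)$-serves $w$.

*Proof.* For a type $v$, let $w(v)$ be the sum of $w_n$ over its tasks. This is the probability that $I$ contains a task of type $v$, so $w(v)\le1$. Put $\Gamma=b(c+1)$. For $1\le i\le c$, class $i$ consists of the types with $\Gamma^{-i}<w(v)\le\Gamma^{1-i}$. The other types form class 0.

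Give each class its own segment of the frame, of length $1/(c+1)$. We will give each type $v$ at most $b$ slots, of total length $Y_v$ independent of the processing times, so that
$$E[\min\{Y_v,w(v)\}]\ge\frac{w(v)}{2(c+1)}.\tag{2}$$

A type of class 0 receives one slot of length $w(v)/(c+1)$. These slots fit disjointly in their segment, because there are at most $\Gamma^c$ types and each has $w(v)\le\Gamma^{-c}$.

For $i\ge1$, cut segment $i$ into $z=b\Gamma^{i-1}$ equal slots. For each slot, draw a fresh copy of $I$ and offer the slot to all types of class $i$ represented in it. Each type accepts its first $b$ offers. The number $\xi$ of offers to $v$ is binomial with mean $a=zw(v)\in(1/(c+1),b]$. Put $\theta=\min\{b,(c+1)a\}$. Then
$$(c+1)z\min\{Y_v,w(v)\}=\min\{\xi,\theta\}\ge\xi-\frac{\xi^2}{4\theta}.$$
Since $\theta\ge\max\{1,a\}$, we have $E[\xi^2]\le a+a^2\le2\theta a$. The right side therefore has mean at least $a/2$, which proves (2).

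Divide every slot of type $v$ among its tasks in proportion to $w_n$. Each job runs in at most $b$ intervals, so it is preempted at most $b$ times. Job $n$ is offered time $Y_vw_n/w(v)$. Since $w_n\le\mu_n$ and $1-e^{-x}\ge x/2$ on $[0,1]$, it completes with probability at least
$$\frac{w_n}{2\mu_nw(v)}E[\min\{Y_v,w(v)\}]\ge\frac{w_n}{4(c+1)\mu_n}.\qquad∎$$

## IV. A Reduction Method for Lower Bounds

We now construct systems with jobs on many time scales. An unrestricted policy can work on all scales at once. A limited policy will be able to work on only a few, on average, because the long jobs in progress determine which short jobs may accompany them, and those short jobs soon run out.

Let $\Omega$ be a finite set, and write $p(A)=|A|/|\Omega|$ for $A\subseteq\Omega$. For sets of times, $|\cdot|$ denotes length.

**Definition 5.** Let $B\ge2$. An *$(h,B)$-family* is a union $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_h$ of partitions of $\Omega$, called *levels*, such that every cell $A\in\mathcal F_\ell$ has $p(A)=p_\ell$, where $p_{\ell+1}=p_\ell/B$.

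Note that $\sum_{A\in\mathcal F}p(A)=h$. Also, for every $x>0$,
$$\sum_{\ell:\,p_\ell\le Bx}\min\{p_\ell,x\}\le x+\Big(x+\frac xB+\frac x{B^2}+\cdots\Big)\le3x.\tag{3}$$

**Definition 6.** A *placement* in $(0,Z)$ is a finite set of *pieces* $(A,J)$, with $A\in\mathcal F$ and $J\subseteq(0,Z)$ an open interval, such that:

1. every piece satisfies $|J|\ge p(A)/B$;
2. if the intervals of two pieces intersect, then so do their cells.

Its *value* is $\sum_A\min\{p(A),|U_A|\}$, where $U_A$ is the union of the intervals paired with $A$. The family is *$\beta$-rigid* if, for every $Z>0$, every placement in $(0,Z)$ has value at most $\beta Z$.

**Definition 7.** A system *realizes $\mathcal F$ with $s$ copies* if its tasks are the pairs $(A,i)$ with $A\in\mathcal F$ and $1\le i\le s$, task $(A,i)$ generates a job of mean $p(A)$ in every frame, and two distinct tasks conflict exactly when their cells are disjoint.

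Such a system always exists: give each task a private resource, and add one resource for each conflicting pair.

**Lemma 6.** Suppose a system realizes a $\beta$-rigid $(h,B)$-family with $s$ copies.

(a) If $s=1$ and $B\ge(b+1)h$, its $b$-price is at least $h/(4\beta+4)$.

(b) If $s\ge2$ and $p_1\ln s\le1$, its 0-price is at least $h\ln s/(8\beta)$.

*Proof.* Cut the frame into equal slots indexed by $\Omega$. In slot $\omega$, process all unfinished jobs whose cells contain $\omega$. These jobs are compatible. Every job is offered time equal to its mean, and completes with probability $1-1/e$. So the requirements $q_n=1/2$ are feasible.

If a policy fulfills $q/\rho$, then Fatou's lemma gives
$$\sup_{\text{frames}}\ \sum_n\mu_nE[e_n]\ge\frac{sh}{2\rho}.\tag{4}$$
We bound the sum on the left in an arbitrary frame.

(a) Consider any outcome of a $b$-limited policy. The processing intervals of job $A$ that are shorter than $p(A)/B$ have total length at most $(b+1)p(A)/B\le p(A)/h$. Summed over all jobs, this is at most 1. The interiors of the remaining intervals form a placement in $(0,1)$. Hence $\sum_n\min\{\gamma_n,\mu_n\}\le\beta+1$. By Lemma 1, the sum in (4) is at most $2\beta+2$.

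(b) Consider a non-preemptive policy, and put $\theta=\ln s$. Call job $n$ *long* if $t_n\ge\theta\mu_n$, which has probability $1/s$. Call a cell *marked* if a long copy of it is started.

Fix $A$, and order its started copies by start time, breaking ties by index. Let $\mathcal E_i$ be the event that copy $i$ is started and no copy preceding it is long. The policy's actions up to and including the start of copy $i$ do not depend on that copy's processing time. So $\mathcal E_i$ is independent of whether copy $i$ is long. Splitting according to the first long copy gives
$$P(A\text{ is marked})=\frac1s\sum_iP(\mathcal E_i).$$
The number of started copies is at most $\sum_i1_{\mathcal E_i}+s\,1\{A\text{ is marked}\}$. Its mean is therefore at most $2sP(A\text{ is marked})$.

For each marked $A$, choose a long started copy, with start time $a_A<1$. The intervals $(a_A,a_A+\theta p(A))$ lie in $(0,2)$. If two of them intersect, the earlier job is still running when the later one starts, since it cannot be preempted. Their cells then intersect. Dividing all times by $\theta$ gives a placement in $(0,2/\theta)$, so
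$$\sum_{A\text{ marked}}p(A)\le2\beta/\theta.$$
Only started jobs can complete. Hence the sum in (4) is at most $4s\beta/\theta$. ∎

## V. The Price for Systems with $m$ Resources

In this section, we construct a rigid family that can be realized with few resources. Its cells are partial assignments to a small number of variables. Two cells conflict when they disagree, as in the graphs of Feige et al. [10].

Let $K,B\ge2$ be integers, and put
$$h=2^K-1,\qquad\Omega=\prod_{i=0}^{K-1}\{1,\dots,B^{2^i}\}.$$
For $1\le\ell\le h$, write $\ell=\sum_{i\in\mathrm{bits}(\ell)}2^i$. A cell of $\mathcal F_\ell$ is obtained by fixing the coordinates in $\mathrm{bits}(\ell)$. Then $p_\ell=B^{-\ell}$, so this is an $(h,B)$-family. We call it the *product family*.

**Lemma 7.** The product family is $3K$-rigid.

*Proof.* Take a placement in $(0,Z)$. For each coordinate $i$, form the union of the intervals of all pieces whose cells fix $i$. Call its connected components *$i$-runs*. The runs of all coordinates have total length at most $KZ$.

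Pieces with intersecting intervals agree on every coordinate that both fix. By connectedness, all pieces that make up one $i$-run give coordinate $i$ the same value.

A piece of level $\ell$ lies in one $i$-run for each $i\in\mathrm{bits}(\ell)$. Charge it to the one among these runs that begins last, breaking ties arbitrarily.

Suppose that pieces $(A,J)$ and $(A',J')$ of the same level $\ell$ are charged to a run $R$ with left endpoint $a$. For each $i\in\mathrm{bits}(\ell)$, the $i$-runs containing $J$ and $J'$ both begin at or before $a$ and end after $a$. They intersect, so they are the same run. Hence $A$ and $A'$ agree on all of $\mathrm{bits}(\ell)$, and $A=A'$.

Thus at most one cell of each level has pieces charged to $R$. These pieces lie in $R$, so each such cell has $p(A)\le B|R|$. By (3), the sum of $\min\{p(A),|R|\}$ over these cells is at most $3|R|$. Since $x\mapsto\min\{p(A),x\}$ is nondecreasing and subadditive, the value of the placement is at most $\sum_R3|R|\le3KZ$. ∎

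It remains to make resources detect disagreement. Following Alon and Alweiss [11], call a set of vectors over $\mathbb Z_h$ *covering* if, for every ordered pair of distinct members, each element of $\mathbb Z_h$ occurs as an entry of their difference. We need exponentially many such vectors. The concatenation bound in [11] gives length about $h^2/\log h$ for $2^h$ vectors, which would lead only to the exponent $1/3$.

The next lemma supplies the length we need. The arguments of [11], [12] inspect the first and last positions where two words differ. We arrange the positions in a multidimensional box and inspect an extreme position in each of $h$ directions. The directions lie on a sphere, as in Behrend's construction [13].

**Lemma 8.** For integers $h\ge2$ and $D\ge1$, there is a covering set of $2^D$ vectors over $\mathbb Z_h$ of length at most $(h+D)2^{O(\sqrt{\log h})}$.

*Proof.* Put $d=2+\lceil\sqrt{\log h}\rceil$, $a=\lceil(dh)^{1/(d-2)}\rceil$, and $Q=\{0,\dots,a-1\}^d$. The squared Euclidean norm takes at most $da^2$ values on $Q$. So at least $a^{d-2}/d\ge h$ points of $Q$ have the same norm. Name $h$ of them $v_j$, for $j\in\mathbb Z_h$.

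For each $u:\mathbb Z^d\to\{0,1\}$ supported in $Q$, define
$$y_u(x)=\sum_{j\in\mathbb Z_h}j\,u(x-v_j)\in\mathbb Z_h,\qquad x\in Q+Q.$$
Let $u\ne u'$ and $j\in\mathbb Z_h$. Among the points where $u$ and $u'$ differ, choose $x_0$ maximizing $\langle x_0,v_j\rangle$. For $i\ne j$, equality of norms gives
$$\langle v_j-v_i,v_j\rangle=\tfrac12\|v_j-v_i\|^2>0.$$
So $u$ and $u'$ agree at $x_0+v_j-v_i$. It follows that $(y_u-y_{u'})(x_0+v_j)=\pm j$.

The vectors $(y_u,-y_u)$ therefore form a covering set of size $2^{a^d}$ and length at most $2(2a)^d$. All concatenations of $\lceil D/a^d\rceil$ of them form a covering set of size at least $2^D$ and length at most $2^{d+1}(D+a^d)$. Finally,
$$a^d\le2^d\,dh\,(dh)^{2/(d-2)}=h\,2^{O(\sqrt{\log h})}.\qquad∎$$

**Lemma 9.** There is a constant $C_0$ with the following property. Let $K\ge2$, $h=2^K-1$, $b\ge0$, and $\kappa=h\log(b+2)\,2^{C_0\sqrt K}$. Some system with at most $h\kappa$ resources, in which each job needs at most $\kappa$ resources, has $b$-price at least $h/(12K+4)$.

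*Proof.* Take the product family with $B=(b+2)h$. Apply Lemma 8 with $D=\lceil h\log B\rceil$, and let $X$ index the entries of the vectors. Each coordinate $i$ of $\Omega$ has at most $2^D$ values. We may therefore assign distinct covering vectors $y^{i,u}$ to its values $u$.

Use the resource set $\{0,\dots,K-1\}\times X\times\mathbb Z_h$. A cell of level $\ell$ that fixes the values $u_i$ requires the resources
$$\big(i,\ x,\ y^{i,u_i}(x)+\ell\big),\qquad i\in\mathrm{bits}(\ell),\ x\in X.$$

Consider distinct cells of levels $\ell$ and $\ell'$. If they are disjoint, they give some coordinate $i$ different values $u$ and $u'$. Then $y^{i,u}(x)-y^{i,u'}(x)=\ell'-\ell$ for some $x$, so they share a resource. If they intersect, they agree on all common coordinates and $\ell\not\equiv\ell'\pmod h$, so they share none.

We have thus realized the family with one copy. Lemmas 6(a) and 7 give the bound on the price. There are $hK|X|$ resources, and each job uses at most $K|X|$. Since $h+D\le h(K+3)\log(b+2)$, we have $K|X|\le\kappa$ for a suitable $C_0$. ∎

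We can now prove the main result. Its upper bound separates jobs by the number of resources they need, a standard device in set packing [14].

**Theorem 1.** There is a constant $C$ such that, for all $b\ge0$ and all $m$ with $M=m/\log(b+2)\ge2$,
$$\sqrt M\,2^{-C\sqrt{\log M}}\ \le\ \rho_b^{\rm res}(m)\ \le\ C\sqrt{M\log M}.$$
If $M<2$, then $\rho_b^{\rm res}(m)\le12$. Moreover, $\rho_0^{\rm res}(m)\le8\sqrt m$ for every $m$.

*Proof.* For large $M$, apply Lemma 9 with $K=\lfloor\frac12(\log M-C_0\sqrt{\log M})\rfloor$. Then $h^22^{C_0\sqrt K}\le M$, so the system has at most $m$ resources. Its price is at least $\sqrt M\,2^{-O(\sqrt{\log M})}$. Bounded values of $M$ are covered by increasing $C$, since every price is at least 1.

For the upper bounds, fix an admissible $w$ and use Lemma 2. For a parameter $y\ge1$, call a task *wide* if it needs more than $m/y$ resources, and *narrow* otherwise. A compatible set contains at most $y$ wide tasks, so their entries of $w$ sum to at most $y$. By Lemma 3, they are $4y$-served without preemption.

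Let $b=0$ and $y=\sqrt m$. The entries of $w$ for the tasks that use any one resource sum to at most 1. So Lemma 3 applies to the narrow tasks with $\Delta=\sqrt m$. The price is at most $8\sqrt m$, which gives all the upper bounds for $b=0$.

Let $b\ge1$. If $M<2$, there are at most $2^m\le(b+2)^2\le(3b)^2$ types. Lemma 5 with $c=2$ then gives the bound 12.

If $M\ge2$, take $y=\sqrt{M\log M}$. The number of narrow types is at most
$$\sum_{j\le m/y}\binom mj\le y^{m/y}(1+1/y)^m\le(ey)^{m/y}.$$
Put $c=2+\lfloor(M/y)\log(ey)\rfloor$. Then $(b(c+1))^c\ge(b+2)^c\ge(ey)^{m/y}$, so Lemma 5 applies to the narrow tasks. The price is at most $4y+4(c+1)=O(\sqrt{M\log M})$. ∎

In particular, $\rho_b^{\rm res}(m)=m^{1/2-o(1)}$ whenever $b$ is polynomial in $m$. The price remains bounded as $m\to\infty$ if and only if $\log(b+2)=\Omega(m)$.

The same construction determines the exponent in terms of the needs of a single job.

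**Theorem 2.** For $k\ge2$, the supremum of the 0-price over systems in which each job needs at most $k$ resources lies between $k\,2^{-O(\sqrt{\log k})}$ and $4k$.

*Proof.* Lemma 3 applies to every admissible vector with $\Delta=k$, so Lemma 2(a) gives the upper bound. For large $k$, apply Lemma 9 with $b=0$ and $K=\lfloor\log k-C_0\sqrt{\log k}\rfloor$. Then $\kappa\le k$, and the lower bound follows. Bounded $k$ is absorbed in the constant. ∎

## VI. The Price for Systems with $\nu$ Tasks

When resources are not counted, we can use a family whose rigidity constant does not grow. Let $h\ge2$, let $B\ge2$ be a power of two, and put $\Omega=\mathrm{GF}(B^h)^3$. Choose distinct field elements $\alpha_1,\dots,\alpha_h$, and additive subgroups $V_\ell$ of the field with $|V_\ell|=B^{h-\ell}$. Let $\mathcal F_\ell$ consist of the cosets of
$$G_\ell=\{u\,(1,\alpha_\ell,\alpha_\ell^2):u\in V_\ell\}.$$
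Then $p_\ell=B^{-2h-\ell}$. This is an $(h,B)$-family with at most $2B^{3h}$ cells. We call it the *line family*.

**Lemma 10.** The line family is 5-rigid.

*Proof.* Any three or fewer of the vectors $(1,\alpha_\ell,\alpha_\ell^2)$ are linearly independent. So two distinct cells share at most one point.

Suppose that three distinct cells meet pairwise, at $\omega_{12},\omega_{23},\omega_{31}$. They have different levels. The three terms of
$$(\omega_{12}-\omega_{31})+(\omega_{23}-\omega_{12})+(\omega_{31}-\omega_{23})=0$$
lie in three different groups $G_\ell$, so all three vanish. It follows that any collection of two or more distinct, pairwise intersecting cells has exactly one common point.

Take a placement in $(0,Z)$, and call $A$ *active* at the times in $U_A$. Let $\mathcal O$ be the open set of times at which at least two cells are active. The common point of the active cells is locally constant on $\mathcal O$, because two cells active at one time remain active nearby. It is therefore constant on each component $R$ of $\mathcal O$. Hence at most one cell of each level is active anywhere in $R$.

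The endpoints of $R$ are not in $\mathcal O$, so at most one cell is active at each. Every other cell active in $R$ has a whole interval inside $R$, and so has $p(A)\le B|R|$. By (3),
$$\sum_A\min\{p(A),|U_A\cap R|\}\le2|R|+3|R|.$$
Outside $\mathcal O$, at most one cell is active at a time. By subadditivity, the value is at most $5|\mathcal O|+(Z-|\mathcal O|)\le5Z$. ∎

**Theorem 3.** For $\nu\ge4$, and uniformly in $b\ge1$,
$$\rho_0^{\rm task}(\nu)=\Theta(\log^2\nu),\qquad\rho_b^{\rm task}(\nu)=\Theta\!\left(1+\frac{\log\nu}{\log(b\log\nu)}\right).$$

*Proof.* Put $x=\log\nu\ge2$. We first prove the upper bounds, for a fixed admissible $w$.

Let $b=0$, and split the tasks by their means.

- The tasks with $\mu_n\le1/\nu$ have $\sum w_n\le1$. They are 4-served by Lemma 3.
- The tasks with $\mu_n>1$ have $\tau_n>1/2$. Starting those in $I$ at time 0 completes job $n$ with probability $w_n\tau_n/\mu_n$, so they are 2-served.
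- The remaining tasks fall into at most $\lceil x\rceil$ classes to which Lemma 4 applies.

By Lemma 2, the price is at most $6+22H_\nu\lceil x\rceil=O(x^2)$.

Let $b\ge1$. If $b\ge x$, put $c=\lceil x/\log b\rceil$. If $b<x$, put $c=\lceil2x/\log x\rceil$, which is at least $\sqrt x$. In both cases,
$$(b(c+1))^c\ge\nu\qquad\text{and}\qquad c\le1+\frac{4x}{\log(bx)}.$$
There are at most $\nu$ types, so Lemmas 5 and 2(a) give the upper bound.

For the lower bounds we use the line family. In each case we may assume that the chosen $h$ is at least 2, since otherwise the claimed bound is of constant order.

For $b=0$, take $h=\lfloor(x-1)/4\rfloor$, $B=2$, and $s=2^h$ copies. There are at most $2^{4h+1}\le\nu$ tasks, and $p_1\ln s\le1$. Lemmas 6(b) and 10 give a price of at least $h^2\ln2/40$.

For $b\ge1$, take $h=\lfloor x/(4\log(bx))\rfloor$ and one copy. Let $B$ be the power of two in $[(b+1)h,\,2(b+1)h)$. Then $B\le4bh\le bx$, so there are at most $2B^{3h}\le(bx)^{4h}\le\nu$ tasks. Lemmas 6(a) and 10 give a price of at least $h/24$. ∎

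## VII. Conclusions

Preemption gives no gain in a real-time SPN with one resource. With $m$ concurrently required resources, we have shown that its worst-case value is a factor $m^{1/2-o(1)}$, and that a budget of $b$ preemptions per job effectively replaces $m$ by $m/\log(b+2)$. We have also determined the worst-case price in terms of the number of tasks, up to constant factors, for every budget.

The lower bound in terms of resources does not depend on random processing times. In Lemma 9 with $b=0$, give job $A$ the deterministic length $p(A)$. All jobs then fit preemptively in one unit of time. A non-preemptive schedule is a placement of value $h$, so by Lemma 7 its length is at least $h/(3K)=m^{1/2-o(1)}$.

The bounds of Theorem 1 differ by a factor $2^{O(\sqrt{\log M})}$, and we do not know whether $\rho_0^{\rm res}(m)=\Theta(\sqrt m)$. Our upper bounds establish that suitable policies exist, and we have not addressed the cost of computing them.

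## References

[1] J. M. Harrison, "Stochastic networks and activity analysis," in *Analytic Methods in Applied Probability*, AMS, 2002.

[2] I-H. Hou and R. Singh, "Real-time stochastic processing networks with concurrent resource requirements," arXiv:1204.4467, 2012.

[3] I-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," in *Proc. IEEE INFOCOM*, 2009.

[4] N. Alon, Y. Azar, and M. Berlin, "The price of bounded preemption," *ACM Trans. Parallel Computing*, 2021.

[5] J. R. Correa, M. Skutella, and J. Verschae, "The power of preemption on unrelated machines and applications to scheduling orders," *Math. Oper. Res.*, vol. 37, pp. 379–398, 2012.

[6] K. Jansen and L. Porkolab, "Preemptive scheduling on dedicated processors: Applications of fractional graph coloring," in *Proc. MFCS*, 2000.

[7] K. Psychas and J. Ghaderi, "Randomized algorithms for scheduling multi-resource jobs in the cloud," *IEEE/ACM Trans. Networking*, 2018.

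[8] I. Gurvich and J. A. Van Mieghem, "Collaboration and multitasking in networks: Prioritization and achievable capacity," *Management Science*, 2018.

[9] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan, "Solving packing integer programs via randomized rounding with alterations," *Theory of Computing*, 2012.

[10] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, 1996.

[11] N. Alon and R. Alweiss, "On the product dimension of clique factors," arXiv:1905.10483, 2019.

[12] L. Gargano, J. Körner, and U. Vaccaro, "Capacities: From information theory to extremal set theory," *J. Combin. Theory Ser. A*, 1994.

[13] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, 1946.

[14] M. M. Halldórsson, J. Kratochvíl, and J. A. Telle, "Independent sets with domination constraints," *Discrete Appl. Math.*, 2000.
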